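# When Rollouts Can Replace Tree Search: A Total-Positivity Perspective on Multi-Turn Program Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-search methods such as Scattered Forest Search (SFS) are effective for multi-turn program correction, yet simpler methods often perform about as well in experiments. We ask whether one simple method can provably replace every tree search. In our model, each program has a hidden quality that is seen only through $m$ validation tests, which may be arbitrarily weak. We assume that better programs have no worse test outcomes and yield better repairs in the likelihood-ratio order. Suppose that, with a given repair prompt, some adaptive search of depth $d$ finds a correct program among $n$ programs with constant probability. That search may know the entire model. We prove that greedy selection by plain rollouts then finds a correct program among $\tilde O(n^3)\,\mathrm{poly}(d,m)$ programs, without knowing the model. The exponent 3 is optimal over all methods that do not know the model. The main tool is an inequality showing that adaptive exploration below a program cannot amplify the signal of an unguided rollout. If the likelihood-ratio order is weakened to stochastic dominance, every method that does not know the model can be exponentially slow.

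## 1 Introduction

In multi-turn program correction, an LLM writes programs and repairs them using feedback from validation tests. The budget can be spent on independent samples, on a chain of repairs (Madaan et al., 2023), or on a tree of repairs (Tang et al., 2024). SFS (Light et al., 2025) takes the last route, running Monte Carlo Tree Search (MCTS) from several initial programs.

Tanaka and Sato (2026) asked whether this machinery is needed. They placed SFS between a depth-only method, Line, and a width-only method, Iterative Refinement of Repair Instructions (IRRI). They found that IRRI performs on par with SFS at budgets of 16 programs. Their theorems describe when a version space shrinks and remains non-empty, but do not bound the cost of finding a correct program. It is therefore open whether a cleverer tree search could outperform simple methods by a wide margin. The difficulty lies in weak tests. When two programs look alike, a search can examine their descendants, steer toward informative ones, and do so recursively.

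We answer this question for repairs that are monotone in a hidden quality. Our benchmark is the best search for the given instance. We compare it with Rollout-Guided Repair (RGR), which proposes repairs in the width direction, scores each by runs of Line, and keeps the best. RGR never backtracks. Our analysis gives four results:

1. Neither Line nor IRRI alone can replace tree search.
2. Each program generated by an adaptive search reveals a difference in quality with probability at most the score gap of an unguided rollout.
3. RGR matches every search of size $n$ using $\tilde O(n^3)$ programs, with an exponent that does not grow with the depth.
4. No model-free method has a smaller exponent, and no polynomial guarantee is possible under stochastic dominance alone.

## 2 Related work

The closest theory treats test-time search as a Markov chain with rewinding. Azarmehr et al. (2026a) show that, when states are observed, hill climbing on the optimal remaining cost is an optimal search. Their algorithm needs an oracle for this cost, or unbiased noisy evaluations of it. They show that small adversarial errors in the oracle can force exponential cost. Rohatgi et al. (2025) likewise assume an approximately accurate value function. These works allow arbitrary chains and constrain the accuracy of the verifier. We constrain the chain and require no accuracy. For hidden states, Azarmehr et al. (2026b) show that non-adaptive strategies can distinguish any two states that adaptive ones can, but with a polynomial overhead whose exponent must grow with the number of states. Theorem 2 removes that dependence for monotone chains.

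RGR is a form of the classical rollout algorithm (Tesauro and Galperin, 1996; Bertsekas et al., 1997), and our contribution is its guarantee. Laidlaw et al. (2023) analyze a similar algorithm by assuming that the greedy choices are optimal, and their bounds depend on a value gap. Without such assumptions, sparse sampling (Kearns et al., 2002) has cost exponential in the depth. In our setting with one prompt, the analogous method expands every program $n$ times and costs about $n^{d+1}$.

The likelihood-ratio order is standard in total positivity (Karlin, 1968) and in partially observed control (Lovejoy, 1987). Borisovsky and Eremeev (2008) prove that hill climbing is optimal for monotone mutations when quality is observed exactly. Our coupling is built from the two-particle determinant of Karlin and McGregor (1959). Theorem 2 is related to the information bounds of Evans et al. (2000), which concern fixed trees and binary symmetric channels.

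## 3 Problem setting and refinement methods

### 3.1 Problem setting

We use the hidden-state rewinding model of Azarmehr et al. (2026b), with a choice of prompts added. Each program has a hidden *quality* in a finite ordered set $X=\{0,1,\dots,\top\}$. It is correct exactly when its quality is $\top$. An *instance* specifies the following.

- Initial programs have independent qualities with law $\mu$.
- There is a set $R$ of $\rho$ repair prompts. Repairing a program of quality $x$ with $r\in R$ yields a child whose quality is a fresh sample from $K_r(x,\cdot)$.
- Each program is validated once on $m\ge1$ tests. Its *outcome* is $\Gamma(x,\omega)\in\{0,1\}^m$, where $x$ is its quality and $\omega$ is fresh noise.

A *search* is a randomized rule that generates a bounded number of programs. At each step, based on all previous outcomes, it draws an initial program or repairs any existing program with any prompt. Its *depth* is the largest number of successive repairs that it can apply. As in Pass@k, it *succeeds* if it generates a correct program.

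An *informed* search is designed for one instance. A *model-free* search is a single rule used for all instances under consideration.

### 3.2 SFS, Line and IRRI

Line repairs each program at most once, and we allow it to restart. IRRI repairs only initial programs. The selection rule of SFS, like any other rule based on test outcomes, is a search in the above sense.

Foresting in SFS corresponds to repeated draws from $\mu$. Scattering corresponds to sampling a repair instruction inside $K_r$, so it needs only $\rho=1$. Shared information (Scouting) is represented only as an adaptive choice among the $\rho$ prompts.

### 3.3 Rollout-Guided Repair (RGR)

RGR has parameters $d,N,M\ge 1$ and runs rounds $0,1,\dots,d$. It carries one program, the *anchor*, from each round to the next.

**Initial Generation**: In round 0, the candidates are $N$ initial programs.

**Refinement Process**: In each later round, the candidates are $N$ repairs of the anchor for each prompt.

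**Evaluation by Line**: From each candidate, RGR runs $M$ independent chains of $d$ repairs with uniformly random prompts. The score of a chain is the total number of tests passed by its $d$ new programs. A candidate with the highest mean score becomes the anchor.

## 4 Theoretical analysis using total positivity

We first treat Line and IRRI. We then bound what any tree search can learn about a program, and use this bound to analyze RGR.

### 4.1 Definitions and assumptions

For distributions on $X$, write $P\preceq P'$ if

$$P(y)P'(y')\ge P(y')P'(y)\qquad\text{for all }y<y'.$$

This is the likelihood-ratio order. We abbreviate $P(\{y:y>\theta\})$ to $P(>\theta)$, and write $(Kf)(x)=\sum_yK(x,y)f(y)$.

**Assumption 1** (Monotone repairs). For every $r$ and all $x\le x'<\top$, we have $K_r(x,\cdot)\preceq K_r(x',\cdot)$.

**Assumption 2** (Monotone validation). For every $\omega$ and all $x\le x'<\top$, we have $\Gamma(x,\omega)\le\Gamma(x',\omega)$ coordinatewise.

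An instance satisfying both is *monotone*. Assumption 1 is total positivity of order two. It holds for every kernel $K(x,y)\propto h(y)e^{a(x)s(y)}$ with $a$ and $s$ nondecreasing. It also holds for every birth–death kernel with holding probabilities at least $1/2$, since the only minors that could be negative are

$$K(x,x)K(x+1,x+1)-K(x,x+1)K(x+1,x).$$

Repairs may make programs worse on average, and tests may be uninformative over long ranges of quality. Nothing is assumed about correct programs, so the tests may reject them.

Success probabilities do not depend on what happens once a correct program has appeared. For Theorems 2 and 3 we therefore *normalize* the instance. We set $K_r(\top,\cdot)=\delta_\top$, let $\top$ pass every test, and add one test passed only by $\top$. Both assumptions then hold on all of $X$. Let $g(x)$ be the expected number of passed tests at quality $x$.

### 4.2 Line and IRRI

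**Theorem 1.** *For every $L\ge2$ there is a monotone instance with $\rho=1$ and the following properties.*

1. *Some search with $16L+2$ programs succeeds with probability at least $1/2$.*
2. *Line with $T$ programs succeeds with probability at most $T^23^{-L}$, under any restart rule.*
3. *IRRI never succeeds.*

Appendix A.1 contains the proof. This elementary separation is similar to an example of Azarmehr et al. (2026a). It shows that a substitute for tree search must use both depth and width.

### 4.3 SFS and other tree searches

The *repair tree* below a program contains all its potential descendants, with qualities and outcomes sampled in advance. Each node has children indexed by $(r,i)\in R\times\mathbb N$. A search *below* the program reveals outcomes of descendants, but not the outcome of the program itself. For $x\le x'$, define the *rollout gap*

$$\Delta_d(x,x')=\max_{1\le t\le d}\ \max_{r_1,\dots,r_t}\Big[(K_{r_1}\cdots K_{r_t}g)(x')-(K_{r_1}\cdots K_{r_t}g)(x)\Big].$$

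This quantity involves only unguided chains of repairs.

**Theorem 2** (No amplification). *Consider a normalized monotone instance and $x\le x'$. The repair trees below $x$ and $x'$ can be coupled so that the following holds. If any search of depth at most $d$ is run on the tree below $x$ and generates $T$ programs, then*

$$\Pr[\text{it reveals a node whose outcomes in the two trees differ}]\le\Delta_d(x,x')\,\mathbb E[T].$$

Appendix A.2 contains the proof. For a search of fixed shape this is a union bound. An adaptive search, however, chooses among exponentially many nodes and can reach states that a rollout almost never visits. The theorem shows that the same bound holds, with constant one.

In particular, suppose that a search with $n$ programs distinguishes $x$ from $x'$ with total variation distance at least $1/3$. Then $\Delta_d(x,x')\ge1/(3n)$. By Hoeffding's inequality, $O(m^2n^2)$ unguided chains with a suitable fixed prompt sequence also distinguish them, however large $X$ is.

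### 4.4 Rollout-Guided Repair (RGR)

Given $d\ge1$, $B\ge1$ and $\beta\in(0,1/2]$, set

$$\eta=\frac1{3(d+1)B},\qquad N=\Big\lceil\frac1\eta\ln\frac{2\rho(d+1)}\beta\Big\rceil,\qquad M=\Big\lceil2\Big(\frac{d(m+1)\rho^d}{\eta}\Big)^2\ln\frac{4\rho N(d+1)}\beta\Big\rceil.$$

**Theorem 3** (Main theorem). *Consider any monotone instance. Suppose that some informed search of depth at most $d$, with at most $n$ programs, succeeds with probability $\delta\ge n/B$. Then RGR succeeds with probability at least $1-\beta$. The number of programs it generates, including all rollouts, is*

$$O\!\left(\rho^{2d+1}d^7m^2\,B^3\log^2\frac{\rho dB}{\beta}\right).$$

Appendix A.3 contains the proof. The bound involves neither $|X|$, nor the accuracy of the tests, nor a gap between candidates. RGR may well discard the best candidate. Theorem 2 shows that, when this happens, no search of size $n$ could have profited much from the difference. For $\rho=1$ we may take $d=n$, so RGR is polynomially competitive with all searches, with no restriction on depth.

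Different initial programs may follow unrelated approaches, some of which are dead ends with high scores. Foresting handles this case.

**Corollary 1.** *Suppose that each initial program independently draws its own monotone instance from an arbitrary distribution, with $R$ and $m$ fixed, and that its descendants inherit this instance. Suppose that a search as in Theorem 3 exists. Then independent runs of RGR, each anchored at one initial program, succeed with probability at least $1-\beta$ using $\tilde O(\rho^{2d+1}d^7m^2B^4)$ programs in total.*

### 4.5 Limits of model-free search

The cubic cost might appear to be the price of simplicity. The next theorem shows that every model-free method pays it.

**Theorem 4** (The exponent is optimal). *There is $c>0$ such that, for all large $n$, some family of monotone instances with $\rho=1$ and $m=O(\log n)$ has the following properties.*

1. *On each instance, an informed search of depth 2 with $n$ programs succeeds with probability at least $1/2$.*
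2. *Every model-free search, of any depth, with at most $cn^3/\log n$ programs succeeds with probability at most $1/4$ on some instance.*

Finally, neither the strength of Assumption 1 nor the exponential dependence on $d$ for several prompts is an artifact of the proof.

**Theorem 5.** *For every $L\ge1$ there are two families of instances, satisfying Assumption 2 with $m=O(L)$, with the following properties. On each instance, an informed search of depth at most $2L$ with $O(L^3)$ programs succeeds with probability at least $1/2$. In each family, every model-free search with $T$ programs succeeds with probability at most $T2^{1-L}$ on some instance. Moreover:*

1. *The first family satisfies Assumption 1 and has $\rho=3$.*
2. *The second family has $\rho=1$, and $K(x,>\theta)$ is nondecreasing in $x$ for every $\theta$.*

Appendices A.4 and A.5 contain the proofs.

## 5 Conclusion

For monotone repairs with one prompt, a single layer of rollouts recovers the power of arbitrary tree search up to a polynomial. At every fixed depth $d\ge2$, and with logarithmically many tests, matching informed searches of size $n$ has worst-case cost $n^{3+o(1)}$. RGR attains this cost. This gives a rigorous form to the suggestion of Tanaka and Sato (2026) that a simple method can replace the search mechanism of SFS.

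These results concern scaling, and we do not claim that RGR wins at small budgets. We have not tested monotonicity on LLMs or optimized the powers of $d$ and $m$. Theorem 4 uses the fact that each program is validated only once. Unrestricted shared information lies outside the model, as do selection rules that read the text of programs or edits (Sharony et al., 2026).

## A Proofs

### A.1 Proof of Theorem 1

Let $W$ be the kernel on $\{0,\dots,L\}$ that moves up with probability $1/8$, moves down with probability $3/8$, and otherwise stays. Blocked moves also stay. Its rows are ordered by $\preceq$, by the birth–death example in Section 4.1. It is reversible with respect to the weights $3^{-z}$, so

$$W^t(0,L)=3^{-L}W^t(L,0)\le3^{-L}\qquad\text{for all }t. \tag{1}$$

Take $K=W$, $\mu=\delta_0$ and $\top=L$, and let the outcome be the quality in unary.

Repeatedly repairing the best program so far succeeds after $1+8L$ programs in expectation. Markov's inequality gives part 1. Every program of Line lies among the first $T$ positions of the first $T$ chains, which we may sample in advance. A union bound and (1) give part 2. IRRI never exceeds quality 1, which gives part 3. ∎

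### A.2 Proof of Theorem 2

For $P\preceq P'$, define a measure on pairs $y\le y'$ by

$$
\begin{aligned}
Q_{P,P'}(y,y')&=P(y)P'(y')-P(y')P'(y)\qquad(y<y'),\\
Q_{P,P'}(y,y)&=P(y)P'(\le y)+P'(y)P(>y).
\end{aligned}
$$

The entries are nonnegative, and direct summation shows that the marginals are $P$ and $P'$. For $(Y,Y')\sim Q_{P,P'}$ and $y\le\theta$,

$$\Pr[Y=y,\ Y'>\theta]=P(y)P'(>\theta)-P'(y)P(>\theta). \tag{2}$$

The coupling is invariant under reversing the order of $X$ and exchanging $P$ with $P'$. This is clear off the diagonal, and the marginals determine the diagonal. We call this symmetry *reflection*.

Identify a pair with the interval $J=[y,y']$, and write $\nabla f(J)=f(y')-f(y)$. Call a function $\varphi$ on intervals *antitone* if $J\subseteq J'$ implies $\varphi(J)\ge\varphi(J')$.

**Lemma 1.** *Let $\varphi$ be antitone.*

1. *If $P_-\preceq P\preceq P'\preceq P_+$, then $\mathbb E_{Q_{P_-,P_+}}\varphi\le\mathbb E_{Q_{P,P'}}\varphi$.*
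2. *If $f$ is nondecreasing, then $\mathbb E[\varphi\,\nabla f]\le\mathbb E[\varphi]\,\mathbb E[\nabla f]$ under $Q_{P,P'}$.*

*Proof.* Multiply all distributions by the stochastic matrix with entries proportional to $\varepsilon^{(y-y')^2}$ in each row, where $0<\varepsilon<1$. Its $2\times2$ minors are nonnegative, so the Cauchy–Binet formula shows that $\preceq$ is preserved. Both claims pass to the limit $\varepsilon\to0$. We may thus assume full support. Then $P\preceq P'$ means that $P'/P$ is nondecreasing, and $\preceq$ is transitive.

(1) The right side of (2) equals

$$P'(>\theta)\left[P(y)-P(>\theta)\frac{P'(y)}{P'(>\theta)}\right].$$

Both factors are nonnegative, and neither decreases when $P'$ is replaced by $P_+$. This replacement therefore preserves the law of $Y$ and makes $Y'$ stochastically larger given $Y$. Hence it does not increase $\mathbb E\varphi$. By reflection, subsequently replacing $P$ by $P_-$ does not increase $\mathbb E\varphi$ either.

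(2) By linearity it suffices to treat $f(y)=\mathbf 1[y>\theta]$. The events

$$E_-=\{Y'\le\theta\},\qquad E_0=\{Y\le\theta<Y'\},\qquad E_+=\{Y>\theta\}$$

partition the space, and $\nabla f=\mathbf 1_{E_0}$. Null events can be omitted below. By (2), for $y\le\theta$,

$$p(y):=\Pr[E_0\mid Y=y]=P'(>\theta)-P(>\theta)\,\frac{P'(y)}{P(y)}$$

is nonincreasing. On $\{y\le\theta\}$, the law of $Y$ given $E_0$ is proportional to $Pp$, and its law given $E_-$ is proportional to $P(1-p)$. The former is therefore stochastically smaller. Since $\varphi([y,\theta])$ is nondecreasing in $y$,

$$\mathbb E[\varphi(J)\mid E_0]\le\mathbb E[\varphi([Y,\theta])\mid E_0]\le\mathbb E[\varphi([Y,\theta])\mid E_-]\le\mathbb E[\varphi(J)\mid E_-].$$

The outer inequalities hold because $[Y,\theta]\subseteq J$ on $E_0$ and $J\subseteq[Y,\theta]$ on $E_-$. Reflection gives the same comparison with $E_+$. Hence $\mathbb E[\varphi\mid E_0]\le\mathbb E\varphi$, as required. ∎

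Let $Q_r$ be the kernel on intervals that sends $[x,x']$ to $Q_{K_r(x,\cdot),K_r(x',\cdot)}$. Because this coupling is ordered, $K_r$ preserves nondecreasing functions. For antitone $\varphi$ and nondecreasing $f$, Lemma 1 gives

$$Q_r\varphi\text{ is antitone},\qquad Q_r(\varphi\,\nabla f)\le(Q_r\varphi)\,\nabla(K_rf). \tag{3}$$

*Proof of Theorem 2.* Give the root the interval $[x,x']$. Give each other node $w$, reached by prompt $r(w)$, an interval $J_w$ drawn by applying $Q_{r(w)}$ to its parent's interval. At each node, use the same noise $\omega$ for both endpoints. The lower and upper endpoints form the two repair trees.

By averaging, we may assume that the search is deterministic. Fix a possible history $h$ after which it generates a further node $v$. The history consists of a finite rooted subtree $\tau$ and outcomes $e_u$ at its non-root nodes. Let $\mathcal A_h$ be the event that both outcomes at every such $u$ equal $e_u$. Let $\mathcal B_h\subseteq\mathcal A_h$ be the event that, in addition, the two outcomes at $v$ differ. We claim that

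$$\Pr[\mathcal B_h]\le\Delta_d(x,x')\Pr[\mathcal A_h]. \tag{4}$$

For non-root $u\in\tau$, let

$$G_u([y,y'])=\Pr[\Gamma(y,\omega)=\Gamma(y',\omega)=e_u].$$

By Assumption 2, equal outcomes at the endpoints force the same outcome throughout the interval. Thus $G_u$ is antitone. Set $G_u\equiv1$ at the root and at $v$.

Let $\varphi_u(J)$ be the probability, given $J_u=J$, that the requirements of $\mathcal A_h$ hold at $u$ and at its descendants. By conditional independence,

$$\varphi_u=G_u\prod_{w}Q_{r(w)}\varphi_w, \tag{5}$$

where $w$ ranges over the children of $u$ in $\tau\cup\{v\}$. Products of nonnegative antitone functions are antitone. By (3) and induction from the leaves, every $\varphi_u$ is antitone.

For $u$ on the path from the root to $v$, define $\psi_u$ like $\varphi_u$, with the extra requirement that the outcomes at $v$ differ. Distinct ordered binary vectors have different sums, so

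$$\psi_v\le\nabla g=\varphi_v\nabla g.$$

Suppose that $\psi_w\le\varphi_w\nabla f$ for a node $w$ on the path and a nondecreasing $f$, and let $u$ be the parent of $w$. The function $\psi_u$ is obtained from (5) by replacing the factor $Q_{r(w)}\varphi_w$ with $Q_{r(w)}\psi_w$. By (3),

$$\psi_u\le\varphi_u\,\nabla(K_{r(w)}f).$$

Iterating up to the root proves (4).

The events $\mathcal B_h$ partition the event in the theorem according to the first disagreement. Moreover, $\mathcal A_h$ implies that the run on the lower tree reaches $h$, so $\sum_h\Pr[\mathcal A_h]\le\mathbb E[T]$. Summing (4) completes the proof. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

We work in the normalized instance, where RGR also counts the added test. This changes nothing before its first correct program.

Let $S^\star$ be the supremum of the success probabilities of searches with at most $n$ programs and depth at most $d$. For $a<\top$ and $0\le j\le d$, define $S_j(a)$ similarly for searches with at most $n$ programs and depth at most $j$ that start differently. Instead of drawing from $\mu$, they are given one free program of each known quality $x\le a$. Clearly $S_0(a)=0$.

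**Lemma 2.** *Let $a'\le b<\top$ and $\Delta_d(a',b)\le\eta$.*

1. *If $\mu(>b)\le\eta$, then $S^\star\le S_d(a')+2n\eta$.*
2. *If $1\le j\le d$ and $K_r(a,>b)\le\eta$ for all $r$, then $S_j(a)\le S_{j-1}(a')+2n\eta$.*

*Proof.* Fix a search counted by the left side. Its *first-generation* programs are the initial programs in part 1, and the children of free programs in part 2. Let $Y_i$ be the quality of the $i$-th such program. Conditionally on the past, $\Pr[Y_i>b]\le\eta$. In part 2, this uses $K_r(x,>b)\le K_r(a,>b)$ for $x\le a$.

Define a *lowered run* as follows. Each first-generation program keeps its true outcome, but its descendants come from a repair tree below $\min(Y_i,a')$. Couple this tree with the true tree below $Y_i$ by Theorem 2, using fresh randomness for each $i$. Let $T_i$ count the descendants of program $i$ generated in the lowered run.

The probability that some $Y_i$ in this run exceeds $b$ is at most $n\eta$. Now condition on the run up to the creation of program $i$, on its outcome, and on a value $Y_i\le b$. The remaining run is a randomized search below program $i$, with all other trees serving as independent randomness. Since the functions defining $\Delta_d$ are nondecreasing,

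$$\Delta_d(\min(Y_i,a'),Y_i)\le\Delta_d(a',b)\le\eta.$$

By Theorem 2, the conditional probability of revealing a disagreement in this tree is at most $\eta$ times the conditional mean of $T_i$. Since $\sum_iT_i\le n$, these events have total probability at most $n\eta$.

Outside events of total probability $2n\eta$, no first-generation program is correct, and the true and lowered runs have identical outcomes. These outcomes include the test that identifies $\top$. Success of the true run then implies that the lowered run generates a correct descendant.

A search with free programs of qualities at most $a'$ can reproduce the lowered run by simulating the first generation internally. It uses one fewer generation. The probability of a correct descendant is therefore at most $S_d(a')$ in part 1 and at most $S_{j-1}(a')$ in part 2. ∎

*Proof of Theorem 3.* Let $\bar K=\rho^{-1}\sum_rK_r$. The score of a chain from quality $x$ lies in $[0,d(m+1)]$ and has mean

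$$V(x)=\sum_{t=1}^d(\bar K^tg)(x).$$

For $x\le x'$, each prompt sequence contributes a nonnegative gap to $V(x')-V(x)$, with weight at least $\rho^{-d}$. Hence

$$\Delta_d(x,x')\le\rho^d\,\big(V(x')-V(x)\big). \tag{6}$$

Let $a_k$ be the quality of the anchor selected in round $k$, and let $b_k\ge a_k$ be the highest quality among that round's candidates. Consider two events.

- (i) In every round $k$, each law $P$ used to draw candidates satisfies $P(>b_k)\le\eta$.
- (ii) Every candidate's mean score is within $\eta\rho^{-d}/2$ of its value of $V$.

For a given law $P$, let $q$ be the least quality with $P(>q)\le\eta$. Then $P(\ge q)>\eta$, so all $N$ samples fall below $q$ with probability at most $e^{-\eta N}$. Thus (i) fails with probability at most $\rho(d+1)e^{-\eta N}\le\beta/2$. By Hoeffding's inequality and the choice of $M$, each of the at most $\rho N(d+1)$ candidates violates (ii) with probability at most $\beta/(2\rho N(d+1))$. Both events therefore hold with probability at least $1-\beta$.

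Suppose that they hold and that RGR fails. Then $b_k<\top$ for all $k$. By (ii), $V(b_k)-V(a_k)\le\eta\rho^{-d}$, so (6) gives $\Delta_d(a_k,b_k)\le\eta$. Applying Lemma 2 to each round yields

$$\delta\le S^\star\le S_d(a_0)+2n\eta\le\dots\le S_0(a_d)+2n(d+1)\eta=\frac{2n}{3B}<\delta.$$

This is a contradiction, so RGR succeeds whenever (i) and (ii) hold. It generates at most $(d+1)\rho N(1+Md)$ programs, which gives the stated bound. ∎

*Proof of Corollary 1.* Call an initial program *good* if it is correct, or if some search below it, of depth at most $d$, has success probability greater than $\mathbb E[T]/(2B)$.

Condition on each initial program as in Lemma 2. The given search then succeeds below programs that are not good with total probability at most $n/(2B)\le\delta/2$. It draws at most $n$ initial programs, so each is good with probability at least $\delta/(2n)\ge1/(2B)$.

Below a good incorrect program, repeat the witnessing search independently. By Wald's identity, the first success takes fewer than $2B$ programs in expectation. Thus $4B$ programs suffice with probability at least $1/2$. Theorem 3 now applies with $\mu$ a point mass and with parameters $10B$ and $\beta/2$. Round 0 can be skipped by taking this program as the anchor.

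Among $\lceil2B\ln(2/\beta)\rceil$ initial programs, one is good with probability at least $1-\beta/2$. Running RGR from each of them proves the claim. ∎

### A.4 Proof of Theorem 4

**Instances.** Let $\gamma=10/n$, $X=\{0,1,2,\top\}$, and

$$
\begin{aligned}
\mu&=(1-\gamma)\delta_0+\gamma\delta_1,& K(0,\cdot)&=\delta_0,\\
K(1,\cdot)&=(1-\gamma)\delta_0+\gamma\delta_2,& K(2,\cdot)=K(\top,\cdot)&=(1-2\gamma)\delta_0+\gamma\delta_2+\gamma\delta_\top.
\end{aligned}
$$

Assumption 1 reduces to the inequality $(1-\gamma)\gamma\ge\gamma(1-2\gamma)$.

Let $k=\lceil7\log_2n\rceil$, and index the instances by keys $\kappa:\{0,1\}^k\to\{0,1\}$. The noise is a uniform pair $(w,\sigma)\in\{0,1\}^k\times\{0,1\}$. The outcome is $(w,\sigma,o)$, where $o=\sigma\oplus\kappa(w)$ at quality 0 and $o=1$ otherwise. Assumption 2 holds, and $m=k+2$.

**The informed search.** Call a program *certified* if $o=1$ and $\sigma\oplus\kappa(w)=0$. This never happens at quality 0, and has probability $1/2$ otherwise. The search draws initial programs until one is certified, repairs it until a child is certified, and then keeps repairing that child. It succeeds after $2/\gamma+2/\gamma+1/\gamma=n/2$ programs in expectation. Markov's inequality gives part 1.

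**Removing the key.** Fix a model-free search with at most $T\le n^3$ programs, and choose $\kappa$ uniformly. Two programs share a string $w$ with probability at most $T^22^{-k}\le1/n$. At this cost in success probability, we may replace $o$ at quality 0 by a fresh fair bit. The pairs $(w,\sigma)$ then act as independent randomness. We fix them and the search's own randomness, leaving a deterministic search that sees the bits $o$.

**Posteriors in small trees.** Define the following events:

- $D_i$: initial program $i$ has quality 0.
- $A_i$: initial program $i$ has quality 1.
- $A_{ij}$: the event $A_i$ holds, and the $j$-th child of this program has quality 2.

Their probabilities are $1-\gamma$, $\gamma$ and $\gamma^2$. For $A\in\{A_i,A_{ij}\}$, let $\Lambda_A$ be the likelihood ratio of the current history under $A$ against $D_i$. Different trees are independent, and under $D_i$ all bits in tree $i$ are independent and fair. Writing $\xi_v=2o_v-1$, we obtain

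$$\Lambda_A=\prod_{v\text{ generated in tree }i}(1+q_v\xi_v).$$

Here $q_v$ is the probability that $v$ has positive quality, given $A$ and the earlier bits. Once the product vanishes, we set the later $q_v$ to 0.

At most two nodes have their qualities specified by $A$. For every other node, $q_v\le2\gamma$, because $K(x,>0)\le2\gamma$ for all $x$. Summing over these other nodes gives

$$\ln\Lambda_A\le\ln4+\sum_vq_v\xi_v.$$

Let $s=\lfloor1/(64\gamma^2\ln n)\rfloor$, and restrict the sum to the first $s$ nodes of tree $i$. Under the actual law, $\mathbb E[\xi_v\mid\text{past}]\in[0,2\gamma]$, so the conditional means of the terms total at most $4\gamma^2s\le1$. Each term lies in a predictable interval of length at most $4\gamma$. By the maximal Azuma–Hoeffding inequality, the centered sum ever exceeds 1 with probability at most

$$\exp\!\big(-1/(8\gamma^2s)\big)\le n^{-8}.$$

There are at most $2n^6$ events $A$ with $i,j\le T$. Thus, except with probability $2/n^2$, all of them satisfy $\Lambda_A\le4e^2$ for as long as their trees have at most $s$ nodes. Stop the search as soon as this condition fails, which is determined by the history. Before that time, in every such tree,

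$$\Pr[A\mid\text{history}]\le\frac{\Pr[A]\,\Lambda_A}{\Pr[D_i]}\le60\Pr[A]. \tag{7}$$

**The success probability.** The first correct program has a parent of quality 2. This requires $A_{ij}$, where $i$ and $j$ identify that parent's ancestors at depths zero and one (the latter may be the parent itself). By (7), each repair in a tree with fewer than $s$ nodes produces the first correct program with conditional probability at most $60\gamma^3$.

At most $T/s$ trees reach $s$ nodes. When tree $i$ does so without the search being stopped, (7) bounds the conditional probability of $A_i$ by $60\gamma$. Without $A_i$, that tree contains no correct program.

The success probability averaged over keys is therefore at most

$$\frac1n+\frac2{n^2}+60\gamma^3T+\frac{60\gamma T}s=O\!\left(\frac1n+\frac{T\log n}{n^3}\right).$$

For small $c$ and large $n$, this is at most $1/4$ whenever $T\le cn^3/\log n$. Some key then satisfies part 2. ∎

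### A.5 Proof of Theorem 5

**The first family.** Qualities are pairs $(j,z)\in\{0,\dots,L\}^2$ in lexicographic order, and we call $j$ the *layer*. Initial programs have quality $(L,0)$, and $\top=(L,L)$. Instances are indexed by keys $\kappa\in\{0,1\}^L$. There are three prompts.

- *Walk* applies the kernel $W$ of Appendix A.1 to $z$ in layer $L$, and does nothing in other layers.
- *Probe $i$*, for $i\in\{0,1\}$, sends $(j,z)$ to $(j-1,\,z\mathbf 1[i=\kappa_j])$ when $j\ge1$. It sends layer 0 to $(0,0)$.

Probes are nondecreasing deterministic maps, and Walk is block diagonal with an identity block and the block $W$. Hence Assumption 1 holds. The outcome is the unary code of $z$ in layer 0, and of $L+j$ in layer $j\ge1$. Hence Assumption 2 holds.

An informed search keeps a program in layer $L$ whose $z$ is known. It applies Walk, reads the child's $z$ using the $L$ probes given by the key, and keeps the child if $z$ has increased. It has depth at most $2L$ and succeeds after $O(L^2)$ programs in expectation.

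**The second family.** Split each layer $j<L$ into two *classes* $(j,i)$, where $i$ records the probe that led there. Layer $L$ remains one class. Add a sink below all other qualities as a further class, and let probes fix it. Number the classes $0,\dots,C$ in increasing order, so that $C=2L+1$. Order qualities by class and then by $z$.

The outcome reveals the class, and also reveals $z$ in layer 0. It has $O(L)$ ordered values, which we encode in unary.

Let $\alpha=1/(C+1)$. The single kernel applies a uniformly random probe with probability $\alpha$. Its remaining behavior is as follows.

- From class $C$, it applies Walk with probability $C\alpha$.
- From class $c<C$, it moves to $(L,0)$ with probability $c\alpha$, and to the sink with probability $1-(c+1)\alpha$.

Within a class, stochastic monotonicity follows by using the same type of move at both qualities and coupling $W$ monotonically. Now let $c<c'$. A repair from class $c$ never exceeds $(L,0)$, and lies above the sink with probability at most $(c+1)\alpha$. A repair from class $c'$ is at least $(L,0)$ with probability $c'\alpha\ge(c+1)\alpha$. This proves stochastic monotonicity.

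The informed search obtains each desired move by retrying until the child has the desired class. This takes at most $2/\alpha=O(L)$ attempts in expectation and adds no depth. The expected total is $O(L^3)$ programs. In both families, Markov's inequality gives the stated guarantee.

**The lower bound for both families.** Choose the key uniformly. Run a model-free search with $T$ programs on modified outcomes, in which every program in layer 0 displays $z=0$. The generated forest and the types of its moves, including the probe labels, are then independent of the key and of the randomness inside $W$. Condition on them.

A program in layer 0 has $z\ne0$ only if the $L$ probes that last brought its lineage down from layer $L$ spell the key. This has probability at most $2^{-L}$. A program in layer $L$ has $z\sim W^t(0,\cdot)$ for some $t$, so by (1) it is correct with probability at most $3^{-L}$.

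Except with probability $T(2^{-L}+3^{-L})\le T2^{1-L}$, the modified run therefore equals the true run and contains no correct program. Averaging over keys completes the proof. ∎
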